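# The Critical Risk: Sharp Limits for Conformal Arm Sets in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive experiment can report, for each context, a short list of arms that is likely to include the choice of the best policy. Krishnamurthy, Zhan, Athey and Brunskill call such lists conformal arm sets (CASs), and construct ones that stay valid when the reward model is wrong. We determine how small valid CASs can be. On their instance classes there is a critical miscoverage level, which we find up to constants. Above it, one regression and two classification calls reduce the sets to the near-optimal arms. Below it, every valid procedure can be forced to keep a constant fraction of all arms. Validity under misspecification raises the number of rounds needed for miscoverage $\zeta$ from order $1/\zeta$ to $1/\zeta^2$, even when the model happens to be right. The rate $1/\zeta^2$ is unavoidable for every policy class that is not a product across contexts. For the class of all policies on $S$ contexts, we find the exact asymptotic size after $T$ rounds. It is a step function of $\log T/\log S$ that can drop only at $1/2,2/3,3/4,\dots$

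## 1 Introduction

A clinic or platform that runs an adaptive experiment often wants to know which treatments can be ruled out for which users. Pointwise confidence intervals answer this question, but they can be very wide for general model classes, and they fail when the model is wrong. Krishnamurthy et al. (2023) proposed a weaker requirement. A *conformal arm set* (CAS) at risk $\zeta$ must contain the arm chosen by the best policy in a class $\Pi$ on all but a $\zeta$ fraction of contexts. Their algorithm, RAPR, explores by sampling from such sets, and its instance-dependent guarantees come from a bound on their size.

Up to logarithmic factors, their sets keep the arms whose estimated gap is at most
$$\sqrt{\alpha\xi}\,/\,\zeta. \tag{1}$$
Here $\xi$ is the squared estimation error. The number $\alpha$ bounds the *optimal cover*, which is the expected inverse probability of exploring the best policy's arm. Coverage follows from Markov's inequality and a misspecification test. When at most $A$ of the $K$ arms are within $\Delta$ of optimal outside a $\lambda$ fraction of contexts, their Appendix C bounds the average size by
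$$1+A+K\lambda+25K\sqrt{\alpha\xi}/(\Delta\zeta). \tag{2}$$
They leave open how far the sets can be refined, in particular by using the structure of $\Pi$. We answer this with lower bounds and matching procedures.

**Types of guarantees.** We require coverage in every environment and ask for small sets only in favorable ones. Our lower bounds allow any adaptive exploration, unlimited computation, and knowledge of the context distribution.

**Overview of our guarantees.** Suppose the model is correct, and the model and policy classes have size $F$. Theorems 1 and 2 show that reducing the sets to the near-optimal arms takes
$$T\asymp \frac{\log F}{\Delta^2}\Big(\frac{A-1+K\lambda}{\zeta^2}+\frac K\zeta\Big) \tag{3}$$
rounds. They also give the sharp dependence on model bias. For $A=2$ and $\lambda=0$, bound (2) needs order $K^2\log F/(\zeta\Delta)^2$ rounds, so it can be improved by a factor between $K$ and $K^2$. The threshold (1) cannot be lowered in general. The first term of (3) disappears if coverage is required only under realizability.

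Theorem 3 shows that the rate $1/\zeta^2$ persists for every class that couples its decisions across contexts. Theorem 4 solves the uncoupled case of all policies on $S$ contexts. There, correct singleton sets can be certified in about $S^{1-1/k}$ rounds, for an integer $k$ of order $\log(K/\zeta)/\sqrt\Delta$. This happens before most contexts have been seen, while (1) is still vacuous.

**Overview of our constructions.** The best policy in a class may play a clearly bad arm on a few contexts in exchange for a slight gain on many others. A gain of order $\zeta\Delta$ among nearly tied arms pays for a gap of $\Delta$ on a $\zeta$ fraction of contexts. To exclude the bad arm, a procedure must rule out this gain. Sampling the bad arm does not help it do so. For product classes no such exchange is possible, and the obstacle is instead the number of times a context repeats.

**Other Related Work.** Fuentes-Vicente et al. (2026) calibrate set-valued policies against estimated optimal treatments, with coverage under conditions on the score distributions. Zheng and Jin (2026) study prediction sets for counterfactual outcomes. Li et al. (2022) give instance-dependent bounds for finding one good policy. In supervised learning, Zhang and Chaudhuri (2014) and Wiener and El-Yaniv (2015) build predictors that abstain in order to agree with the best classifier in a class. Barber (2020) shows that distribution-free intervals for a regression function cannot shrink when covariates never repeat. Lee and Barber (2021) locate the transition at the square root of the support size, which corresponds to our first step. We know of no earlier lower bound on the size of CASs.

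Our proofs borrow several tools. Rare-context alternatives come from Foster et al. (2021) and Krishnamurthy et al. (2023). Hiding one good policy among many random ones comes from Ito (2024) and Chase et al. (2025). Juditsky and Nemirovski (2002) showed that one-sided testing can be nearly as hard as estimation. Moment matching for repeated observations follows Raskhodnikova et al. (2009), Tian et al. (2017), and Wu and Yang (2019), who also use Chebyshev extremal polynomials.

### 1.1 Stochastic Contextual Bandits

The arm set is $[K]$, with $K\ge2$. An environment $D$ is a distribution over contexts and reward vectors in $[0,1]^K$. Each round uses an independent draw from $D$. The learner sees $x_t$, picks $a_t$, and observes that arm's reward $r_t$.

Let $f^*$ be the mean reward and $g(x,a)=\max_b f^*(x,b)-f^*(x,a)$ the *gap*. A policy has value $R(\pi)=\mathbb E f^*(x,\pi(x))$ and regret $\mathrm{Reg}_{f^*}(\pi)=\mathbb E\, g(x,\pi(x))$. Cumulative regret is $\sum_t g(x_t,a_t)$. We write $\pi^*$ for any maximizer of $R$ over $\Pi$.

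We are given a model class $\mathcal F$ whose greedy policies $\pi_f$ lie in $\Pi$, with ties broken toward the lowest arm. Its *bias* is
$$\sup_p\ \min_{f\in\mathcal F}\ \mathbb E_{x,\,a\sim p(\cdot|x)}\big[(f(x,a)-f^*(x,a))^2\big],$$
where $p$ ranges over action selection kernels. For $A\in[K]$, $\lambda\in[0,1]$ and $\Delta\in(0,1]$, let $\mathcal D(A,\lambda,\Delta,B)$ be the set of environments with bias at most $B$ that satisfy the gap condition of Krishnamurthy et al.:
$$\mathbb P_x\big(|\{a:g(x,a)\le\Delta\}|\le A\big)\ge1-\lambda .$$

### 1.2 Valid Arm Sets

A *procedure* runs for $T$ rounds and returns a map $C$ from contexts to sets of arms. Its *size* is $\mathbb E_x|C(x)|$.

**Definition 1 (Validity).** For $\zeta,\delta\in(0,1)$, a procedure is *$(\zeta,\delta)$-valid* if, for every environment and every best-in-class $\pi^*$, with probability at least $1-\delta$,
$$\mathbb P_x\big(\pi^*(x)\notin C(x)\big)\le\zeta .$$

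Fixing a rule for breaking ties among best policies gives the same definition. To see this, replace each reward by $I(a=\pi^*(x))$ with probability $\epsilon$. This makes $\pi^*$ the unique best policy up to null sets, and changes the law of the data by at most $\epsilon T$ in total variation. Then let $\epsilon\to0$.

For classes of size at most $F$, set
$$N=A-1+K\lambda,\qquad \ell=\frac{\log(2F/\delta)}{T},\qquad \xi=B+\ell .$$
The **critical risk** is
$$\zeta^*=\frac{\sqrt{N\xi}}{\Delta}+\frac{K\xi}{\Delta^2}. \tag{4}$$
Throughout, $\kappa$ is a sufficiently large absolute constant and $c>0$ a sufficiently small one.

## 2 Algorithm

The algorithm proposes sets by regression and then tests them against $\Pi$. Each stage lasts $\lfloor T/2\rfloor$ rounds.

> **Algorithm 1 (Propose and test).** Input: $A,\lambda,\Delta,\zeta,\delta$.
>
> 1. In the first stage, sample arms uniformly. Fit $\hat f\in\mathcal F$ by least squares and let $\pi_0=\pi_{\hat f}$.
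> 2. Let $C_0(x)=\{a:\hat f(x,\pi_0(x))-\hat f(x,a)\le\Delta/2\}$. If $\lambda\le\zeta/100$, *trim* every set with more than $A$ arms to $\{\pi_0(x)\}$.
> 3. In the second stage, sample from the equal mixture $p(\cdot|x)$ of $\pi_0(x)$, a uniform arm of $C_0(x)$, and a uniform arm of $[K]$.
> 4. Let $\hat s$, $\hat m(\pi)$ and $\hat R(\pi)$ be the second-stage averages of $|C_0(x_t)|-1$, of $I(\pi(x_t)\notin C_0(x_t))$, and of $r_tI(a_t=\pi(x_t))/p(a_t|x_t)$.
> 5. Return $C_0$ if $\hat s\le3N+15K\ell$ and
> $$\max_{\pi\in\Pi}\Big[\hat R(\pi)+\frac\Delta8\hat m(\pi)\Big]-\max_{\pi\in\Pi}\hat R(\pi)\le\frac{\Delta\zeta}{32}. \tag{5}$$
> Otherwise return $[K]$ at every context.

**Coverage test.** Test (5) pays each policy a bonus for leaving the proposed sets, and checks that the optimum barely moves. Like the test in RAPR, it reduces to cost-sensitive classification. It does not require the model to predict policy values accurately.

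**Computation.** The algorithm makes one regression call and two classification calls.

## 3 Main Results

We start with the upper bound.

**Theorem 1.** *Let $|\mathcal F|,|\Pi|\le F$ and $\zeta\ge\kappa\zeta^*$. Then Algorithm 1 is $(\zeta,\delta)$-valid. In every environment in $\mathcal D(A,\lambda,\Delta,B)$, with probability at least $1-\delta$, its output has size at most $A+2K\lambda$ and contains no arm of gap above $\Delta$ outside a $\zeta$ fraction of contexts.*

*If validity and the size guarantee are required only when $f^*\in\mathcal F$, a variant achieves them whenever $\zeta\ge\kappa K\ell/\Delta^2$.*

The next theorem shows that the sets must be large once the risk is a constant factor smaller. It also allows a budget $\Gamma\in(0,\infty]$ on cumulative regret.

**Theorem 2.** *Let $\delta=1/20$, $\Delta\le1/16$, $F\ge(\kappa KT)^4$, and*
$$\zeta\le c\min\Big\{1,\ \zeta^*+\frac{K\log F}{\Delta\Gamma}\Big\}.$$
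*There are classes with $|\mathcal F|,|\Pi|\le F$ and an environment $D_0\in\mathcal D(A,\lambda,\Delta,B)$ with the following property. Every $(\zeta,\delta)$-valid procedure whose expected cumulative regret under $D_0$ is at most $\Gamma$ satisfies*
$$\mathbb E_{D_0}\,\mathbb E_x\big|\{a\in C(x):g(x,a)>\Delta\}\big|\ \ge\ \frac{K-1}{25}.$$
*If $\zeta^*$ is replaced by $K\ell/\Delta^2$, this also holds for procedures that are valid only when $f^*\in\mathcal F$.*

With $\Gamma=\infty$ the two theorems match up to constants. Setting $B=0$ gives (3). In that case $D_0$ is exactly realizable, so the $1/\zeta^2$ term is paid for the mere possibility of misspecification.

**Consequences for RAPR.** Under realizability, RAPR with trade-off parameter $\omega$ has cumulative regret $\tilde O(\sqrt{\omega KT\log F})$. At that budget, Theorem 2 forces valid sets to keep arms with gap as large as
$$\tilde\Omega\Big(\sqrt{(A-1+K\lambda+K/\omega)\,\ell}\ \big/\ \zeta\Big),$$
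whenever $\zeta$ and this quantity are below a small constant. For $A\ge2$, this is (1) with $\alpha$ equal to the leading part $A+K\lambda+K/\omega$ of the bound proved by Krishnamurthy et al.

The theorem also limits certified covers. Suppose a procedure reports a kernel $p$ and a number $\hat\alpha$ that bounds $\mathbb E_x[1/p(\pi^*(x)|x)]$ with probability $0.95$ in every environment. By Markov's inequality, $\{a:p(a|x)\ge\zeta/\hat\alpha\}$ is a valid CAS with at most $\hat\alpha/\zeta$ arms. Hence $\mathbb E_{D_0}\hat\alpha=\Omega(K\min\{1,\zeta^*\})$.

**Policy class structure.** Theorem 2 uses a specially built class. We now fix the class and give the procedure the right answer in advance, so that it only has to confirm it.

A *proposal* is a policy $\pi_0\in\Pi$ together with sets $C_0(x)\ni\pi_0(x)$. It is *$\Delta$-correct* in an environment if $\pi_0$ has gap zero everywhere and all arms outside $C_0$ have gap at least $\Delta$. A procedure *certifies* it in an environment if $\mathbb P_x(C(x)\not\subseteq C_0(x))\le\zeta$ with probability at least $1/2$.

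**Definition 2 (Links).** The class $\Pi$ has *$d$ links* with a finite *anchor set* $Z$ of contexts if there are $\pi_0\in\Pi$, distinct contexts $x_1,x_1',\dots,x_d,x_d'$ outside $Z$, and arms $b_i\ne\pi_0(x_i)$ such that, among policies in $\Pi$ that agree with $\pi_0$ on $Z$:

1. every policy with $\pi(x_i)=b_i$ has $\pi(x_i')\ne\pi_0(x_i')$;
2. for every $I\subseteq[d]$, some policy plays $b_i$ at $x_i$ for $i\in I$, and agrees with $\pi_0$ at $x_i$ and $x_i'$ for $i\notin I$.

**Theorem 3.** *Let $\Pi$ have $d\ge1$ links with anchor set $Z$. Let $T\ge d$, $\Delta\le1/2$, and*
$$\zeta\le c\min\Big\{\frac1{1+|Z|},\ \frac{\sqrt{d/T}}{\Delta\log^2(2d)}\Big\}.$$
*There is a proposal with at most two arms per context such that every $(\zeta,1/20)$-valid procedure fails to certify it in some environment where it is $\Delta$-correct.*

Suppose every context in a Natarajan-shattered set of size $d$ has a twin that no policy distinguishes from it. Then $\Pi$ has $d$ links with no anchors. This covers every class that ignores a covariate. It also covers linear policies $x\mapsto\arg\max_a\langle w_a,x\rangle$, for which $x$ and $x/2$ are twins. For such classes and fixed $K$, the threshold $\sqrt{d/T}/\zeta$ in (1) can be lowered by at most logarithmic factors.

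Call an arm *available* at $x$ if some policy plays it there. Call $\Pi$ a *product* if any available arms at finitely many distinct contexts are played by a single policy.

**Corollary 1.** *Fix a finite class $\Pi$, $\Delta\le1/2$ and $\delta=1/20$. Let $T_\Pi(\zeta)$ be the least horizon at which every proposal has a valid procedure that certifies it wherever it is $\Delta$-correct. As $\zeta\to0$, we have $T_\Pi(\zeta)=O(1/\zeta)$ if $\Pi$ is a product, and $T_\Pi(\zeta)=\Theta(1/\zeta^2)$ otherwise.*

**The class of all policies.** Now let contexts be known to be uniform on $[S]$, and let $\Pi$ contain every policy. Validity then means covering the truly optimal arm, with no assumption on rewards. Consider a proposal of singletons, and relabel arms so that $\pi_0\equiv1$. The fraction of other arms that a set retains is
$$\mathrm{ex}(C)=\frac{\mathbb E_x|C(x)\setminus\{1\}|}{K-1}.$$
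Let $\mathrm{Ex}(S,T)$ be the infimum over valid procedures of the supremum of $\mathbb E\,\mathrm{ex}(C)$ over environments where the proposal is $\Delta$-correct.

The answer depends on a moment problem on $[0,1]^K$. Define
$$\mathcal N=\{v:\max_{a\ge2}v_a\le v_1-\Delta\},\qquad \mathcal B=\{v:\max_{a\ge2}v_a\ge v_1\}.$$
Let $\zeta_k$ be the largest value of $\nu_1(\mathcal B)$ over pairs of probability measures $\nu_0,\nu_1$ that have the same moments of total degree at most $k$ and satisfy $\nu_0(\mathcal N)=1$.

**Theorem 4.** *Fix $K$, $k\ge1$, and $\Delta,\zeta,\delta\in(0,1)$. Let $S\to\infty$ with $T/S^{1-1/k}\to\infty$ and $T/S^{1-1/(k+1)}\to0$. Then*
$$\mathrm{Ex}(S,T)\ \longrightarrow\ (1-\delta)\,\big(1-\zeta/\zeta_k\big)_+ .$$
*With $\gamma_k=\operatorname{sech}^2\big(k\operatorname{artanh}\sqrt\Delta\big)$, we have*
$$1-(1-\gamma_k)^{K-1}\le\zeta_k\le(K-1)\gamma_k. \tag{6}$$
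*In particular, $\zeta_k=\gamma_k$ for two arms.*

Let $k^*$ be the least $k$ with $\zeta_k\le\zeta$. Since $\mathrm{Ex}$ is nonincreasing in $T$, the retained fraction vanishes at $T\approx S^{1-1/k^*}$ and no earlier. For $\zeta,\Delta\le1/2$, (6) gives $k^*=\Theta(\log(K/\zeta)/\sqrt\Delta)$. The table shows the case $K=2$, $\Delta=1/4$, $\zeta=0.05$.

| $\log T/\log S$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ |
|---|---|---|---|---|
| $\zeta_k$ | 0.750 | 0.360 | 0.138 | 0.048 |
| limit of $\mathrm{Ex}/(1-\delta)$ | 0.93 | 0.86 | 0.64 | 0 |

**Conclusion.** The size bound (2) can be improved to the critical risk (4) and no further. The factor $1/\zeta$ in (1) is necessary for every class that couples contexts. For the class of all policies, the cost of certification is sublinear in $\log|\Pi|$, with an exactly determined exponent.

**Limitations.** We treat finitely many arms. Algorithm 1 takes $(A,\lambda,\Delta)$ as inputs, although its validity does not depend on their being right, and it does not control cumulative regret. Theorem 2 needs $F$ to be at least polynomial in $KT$. Theorem 3 limits which gaps can be resolved, but does not force the average size to be of order $K$.

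## A Bounding the Size of the Sets

### A.1 Analyzing the Test

We first analyze the second stage for an arbitrary proposal.

**Lemma 1.** *Run steps 3–5 on a fixed proposal $(\pi_0,C_0)$, with any $N\ge0$ and $\zeta\ge\kappa(\sqrt{N\ell}/\Delta+K\ell/\Delta^2)$. In every environment, both of the following hold with probability at least $1-\delta/2$.*

*(a) If step 5 accepts, then $\mathbb P_x(\pi^*(x)\notin C_0(x))\le\zeta$.*

*(b) Step 5 accepts if $C_0$ has size at most $1+2N$, $\mathrm{Reg}_{f^*}(\pi^*)\le\Delta\zeta/200$, and all arms outside $C_0$ have gap at least $\Delta/4$ except on contexts of mass at most $\zeta/50$.*

*Proof.* Let $s=\mathbb E|C_0(x)|-1$ and $m(\pi)=\mathbb P_x(\pi(x)\notin C_0(x))$. Define
$$Y(\pi)=R(\pi)-R(\pi_0),\qquad W(\pi)=Y(\pi)+\tfrac\Delta8m(\pi),$$
and let $\hat Y,\hat W$ be their empirical versions. The left side of (5) equals $\max\hat W-\max\hat Y$.

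A summand of $\hat Y(\pi)$ has absolute value at most $3K$, and vanishes if $\pi(x)=\pi_0(x)$. If $\pi(x)$ is another arm of $C_0(x)$, its conditional second moment is at most $3+3|C_0(x)|\le9(|C_0(x)|-1)$. Otherwise that moment is at most $6K$. So the summands of $\hat Y(\pi)$ and $\hat W(\pi)$ have range $O(K)$ and variance $O(s+Km(\pi))$.

By Bernstein's inequality, a union bound and the AM-GM inequality, with probability at least $1-\delta/2$ we have $|\hat s-s|\le s/2+15K\ell$ and, for all $\pi\in\Pi$,
$$|\hat Y(\pi)-Y(\pi)|,\ |\hat W(\pi)-W(\pi)|\le\tfrac\Delta{32}m(\pi)+e,\qquad e=O\big(\sqrt{s\ell}+K\ell/\Delta\big). \tag{7}$$
If the check on $\hat s$ passes, then $s\le6N+60K\ell$, so $e\le\Delta\zeta/200$ for $\kappa$ large. Write $\tau=\Delta\zeta/32$.

(a) Let $\tilde\pi$ maximize $\hat Y$. Acceptance means $\hat W(\pi)\le\hat Y(\tilde\pi)+\tau$ for all $\pi$. Taking $\pi=\tilde\pi$ and using (7) gives $\frac\Delta{16}m(\tilde\pi)\le\tau+2e$. Taking $\pi=\pi^*$ gives
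$$Y(\pi^*)+\tfrac{3\Delta}{32}m(\pi^*)-e\overset{(i)}\le Y(\tilde\pi)+\tfrac\Delta{32}m(\tilde\pi)+e+\tau\overset{(ii)}\le Y(\pi^*)+2e+\tfrac32\tau .$$
Here (i) uses (7), and (ii) uses the optimality of $\pi^*$ and the bound on $m(\tilde\pi)$. Hence $m(\pi^*)\le(32e+16\tau)/\Delta\le\zeta$.

(b) Since $s\le2N$, the check on $\hat s$ passes. Every policy has $\mathrm{Reg}_{f^*}(\pi)\ge\frac\Delta4(m(\pi)-\zeta/50)$, so
$$Y(\pi)+\tfrac\Delta4m(\pi)\le Y(\pi^*)+\Delta\zeta/100 .$$
In particular $m(\pi^*)\le\zeta/25$. By (7),
$$\max\hat W\le Y(\pi^*)+\Delta\zeta/100+e,\qquad \max\hat Y\ge Y(\pi^*)-\Delta\zeta/800-e .$$
The difference is less than $\tau$. ∎

### A.2 The Effect of Bias

**Lemma 2.** *In $\mathcal D(A,\lambda,\Delta,B)$ we have $\mathrm{Reg}_{f^*}(\pi^*)\le\sqrt{6NB}+6KB/\Delta$.*

*Proof.* Let $a^*=\pi_{f^*}(x)$, and let $n(x)$ count the other arms of gap at most $\Delta$. Then $\mathbb E\,n(x)\le N$. Let $p$ be the equal mixture of $a^*$, a uniform choice among those $n(x)$ arms (or $a^*$ if there are none), and a uniform arm. Choose $f\in\mathcal F$ such that
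$$v(x)=\sum_ap(a|x)\big(f(x,a)-f^*(x,a)\big)^2$$
has mean at most $B$.

Suppose $b=\pi_f(x)\ne a^*$. Then $g(x,b)$ is at most the sum of the absolute errors of $f$ at $a^*$ and $b$. By Cauchy–Schwarz, $g(x,b)^2\le(3+1/p(b|x))\,v(x)$. If $g(x,b)\le\Delta$, this gives $g(x,b)\le\sqrt{6n(x)v(x)}$. Otherwise it gives $g(x,b)\le g(x,b)^2/\Delta\le6Kv(x)/\Delta$. Take expectations, apply Cauchy–Schwarz again, and use $\pi_f\in\Pi$. ∎

### A.3 Proof of Theorem 1

Validity is Lemma 1(a), applied conditionally on the first stage.

Now take an environment in $\mathcal D(A,\lambda,\Delta,B)$. Let $\|\cdot\|$ be the $L^2$ norm under uniform sampling. The excess squared loss of $f$ on one sample has absolute value at most $1$, mean $\|f-f^*\|^2$, and variance at most $4\|f-f^*\|^2$. Bernstein's inequality therefore gives $\|\hat f-f^*\|^2\le3B+O(\ell)$ with probability at least $1-\delta/2$.

Call $x$ *accurate* if $\max_a|\hat f(x,a)-f^*(x,a)|\le\Delta/8$. By Markov's inequality, inaccurate contexts have mass $O(K\xi/\Delta^2)\le\zeta/100$. At an accurate context, the untrimmed set contains every arm of gap at most $\Delta/4$ and no arm of gap above $3\Delta/4$.

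If $\lambda\le\zeta/100$, the size of $C_0$ is at most $A$. Contexts that are inaccurate or trimmed then have mass at most $\zeta/100+\lambda\le\zeta/50$. If $\lambda>\zeta/100$, nothing is trimmed and the size is at most $A+K(\lambda+\zeta/100)\le A+2K\lambda$. Lemma 2 gives $\mathrm{Reg}_{f^*}(\pi^*)\le\Delta\zeta/200$. So Lemma 1(b) applies, and the algorithm returns $C_0$.

For the realizable variant, let $\beta$ be the mass of trimmed contexts and $\hat\beta$ their second-stage frequency. Replace the conditions in step 5 by $\hat\beta\le\zeta/4$. With probability at least $1-\delta/2$ we have $|\hat\beta-\beta|\le\beta/2+\zeta/8$. So acceptance implies $\beta\le3\zeta/4$, and $\beta\le\zeta/50$ implies acceptance. When $f^*\in\mathcal F$, inaccurate contexts again have mass at most $\zeta/100$, and $\pi^*$ has gap zero almost everywhere. It is therefore covered at almost every accurate, untrimmed context. This proves validity, and the size bound is unchanged. ∎

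## B Lower Bound

We prove Theorem 2. All rewards are Bernoulli.

### B.1 Basic Technical Result

The next lemma hides a perturbation among $J$ sign patterns. It applies even though the procedure sees the signs before choosing an arm.

**Lemma 3.** *Let $\sigma_1(x),\dots,\sigma_J(x)$ be independent fair signs, with $J\ge(150T)^2$. Let $E$ be a set of context–arm pairs on which an environment $P_0$ has means in $[1/4,3/4]$. Let $P_j$ shift these means by $\epsilon\sigma_j(x)$, where $0<\epsilon\le1/2$ and the shifted means lie in $[0,1]$. Let $n_E$ count the rounds with $(x_t,a_t)\in E$, and suppose*
$$\epsilon^2\,\mathbb E_0[n_E]\le(\log J)/120 .$$
*Then any event $H$ with $P_j(H)\ge0.95$ for all $j$ has $P_0(H)\ge3/4$.*

*Proof.* Let $n=\lfloor\log J/(12\epsilon^2)\rfloor$. By Markov's inequality, $P_0(n_E>n)\le0.1$. Call a round *active* if it is one of the first $n$ visits to $E$. Let $L_{j,t}$ be the product, over active rounds $s\le t$, of
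$$1+\epsilon\sigma_j(x_s)\frac{r_s-f_s}{f_s(1-f_s)},$$
where $f_s$ is the mean of $r_s$ given $(x_s,a_s)$ under $P_0$. On $\{n_E\le n\}$, the variable $L_{j,T}$ is the likelihood ratio of $P_j$ to $P_0$.

Under $P_0$, each factor has conditional mean $1$ and conditional variance at most $6\epsilon^2$. If $n_t$ counts active rounds up to $t$, then $L_{j,t}^2(1+6\epsilon^2)^{-n_t}$ is a supermartingale. Hence $\mathbb E_0L_{j,t}^2\le(1+6\epsilon^2)^n\le\sqrt J$. The martingale $\bar L_t=J^{-1}\sum_jL_{j,t}$ therefore satisfies
$$\mathbb E_0(\bar L_t-\bar L_{t-1})^2\overset{(i)}\le6\epsilon^2\,\mathbb E_0\Big(\frac1J\sum_jL_{j,t-1}\sigma_j(x_t)\Big)^2\overset{(ii)}=\frac{6\epsilon^2}{J^2}\sum_j\mathbb E_0L_{j,t-1}^2\le\frac{3}{2\sqrt J}.$$
Here (i) drops the indicator that round $t$ is active. Step (ii) holds because the signs of $x_t$ are independent of each other and of the past.

Summing over $t$ gives $\mathbb E_0(\bar L_T-1)^2\le0.01$, so $\mathbb E_0|\bar L_T-1|\le0.1$. Thus
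$$P_0(H^c)\le0.1+0.1+\mathbb E_0\big[\bar L_T\,I(H^c,\ n_E\le n)\big]\le0.25 .\qquad∎$$

### B.2 Construction

Let $T_0=\min\{T,\Gamma/\Delta\}$, and let $z$ be the largest of
$$z_1=\frac{KT\ell}{\Delta^2T_0},\qquad z_2=\frac{\sqrt{N\ell}}\Delta,\qquad z_3=\frac{KB}{\Delta^2},\qquad z_4=\frac{\sqrt{NB}}\Delta .$$
The hypothesis implies $\zeta\le5c\min\{1,z\}$. We say that we are in Case $i$ if $z=z_i$, breaking ties arbitrarily. For the last claim of the theorem, take $z=z_1$ and use Case 1.

In Cases 1 and 3, set $\rho=0$. In Cases 2 and 4, set $(\rho,m)=(1/2,A-1)$ if $A-1\ge K\lambda$, and $(\rho,m)=(\lambda/2,K-1)$ otherwise. Then $\rho m\ge N/8$. Since $z_2^2\le(N/K)z_1$ and $z_4^2=(N/K)z_3$, in these two cases $z\le N/K\le8\rho$.

Let $c_0=10^{-5}$, $M=\lceil1/(c_0\min\{1,z\})\rceil$ and $\mu=(1-\rho)/M$. For $c\le c_0/80$,
$$4\zeta\le\mu\le c_0z,\qquad\text{and}\qquad\mu\le\rho\ \text{ in Cases 2 and 4}. \tag{8}$$
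Let $J=\lfloor\sqrt F\rfloor$. Since $z\ge1/T$, we have $M\le2T/c_0$. For $\kappa$ large it follows that
$$J\ge(150T)^2,\qquad T\ell\le3\log J,\qquad 1+MK^2J\le F .$$
The last inequality bounds the size of every class below.

The context space consists of a region $U$ of mass $\rho$ and blocks $G_1,\dots,G_M$ of mass $\mu$ each. A *cell* is a pair $(i,b)$ with $i\in[M]$ and $b\in\{2,\dots,K\}$. Each context also carries fair signs $\sigma_{i,b,j}$, one for each cell and each $j\in[J]$. They are independent of each other and of the region.

The environment $D_0$ has the following means $f_0$. Arm 1 has mean $1/2$ everywhere. On $U$, arms $2,\dots,m+1$ have mean $1/2$ in Case 2, and $1/2-2\Delta\mu/\rho$ in Case 4. All other means are $1/2-2\Delta$. This environment satisfies the gap condition.

### B.3 Lower Bound Argument

Let $H_{i,b}$ be the event that $\mathbb P_x(x\in G_i,\ b\in C(x))\ge\mu/4$. We show that at least half the cells have $P_0(H_{i,b})\ge3/4$. Since $M\mu\ge1/2$, the expected number of retained arms of gap $2\Delta$ is then at least
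$$\frac{M(K-1)}2\cdot\frac34\cdot\frac\mu4\ge\frac{K-1}{25}.$$
We use one observation throughout. If a best-in-class policy plays $b$ on at least half of $G_i$, then validity and (8) give $H_{i,b}$ probability at least $0.95$ in that environment.

**Case 1.** Let $\mathcal F$ contain $f_0$ and all models
$$f_0+4\Delta\,\sigma_{i,b,j}\,I(x\in G_i,\ a=b).$$
Let $\Pi$ be their greedy policies. Under model $(i,b,j)$, arm $b$ is the unique optimal arm on half of $G_i$.

Under $D_0$, each visit to a cell costs $2\Delta$, so the expected total number of visits is at most $T_0$. At least half the cells thus have expected count at most $2T_0/(M(K-1))\le4T_0\mu/K$. For such a cell take $E=G_i\times\{b\}$ and $\epsilon=4\Delta$. Then
$$\epsilon^2\,\mathbb E_0[n_E]\le64c_0T\ell\le(\log J)/120,$$
and Lemma 3 applies. This case uses validity only for realizable environments.

**Case 2.** Let $\mathcal F=\{f_0\}$. Let $\Pi$ contain the constant policy 1 and the policies $\pi_{i,b,j,a}$ for $a\in\{2,\dots,m+1\}$. The policy $\pi_{i,b,j,a}$ plays $b$ on $G_i$, plays $a$ on $U\cap\{\sigma_{i,b,j}=1\}$, and plays 1 elsewhere.

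Fix an arm $a\in\{2,\dots,m+1\}$ whose expected number of pulls on $U$ under $D_0$ is at most $\rho T/m$. Let $E=U\times\{a\}$ and $\epsilon=8\Delta\mu/\rho\le1/2$. Shift the means on $E$ by $\epsilon\sigma_{i,b,j}$.

In this environment, $\pi_{i,b,j,a}$ beats the constant policy by $\rho\epsilon/2-2\Delta\mu>0$. Every other nonconstant policy uses a different arm or an independent sign on $U$, so it gains nothing there. Hence $\pi_{i,b,j,a}$ is best in class. Moreover,
$$\epsilon^2\,\mathbb E_0[n_E]\le\frac{64\Delta^2\mu^2T}{\rho m}\le512c_0^2T\ell\le\frac{\log J}{120}.$$
So Lemma 3 applies to every cell.

**Case 3.** Let $\mathcal F$ consist of the models $f_0+4\Delta I(x\in G_i,\ a=b)$. Let $\Pi$ consist of their greedy policies $\pi_{i,b}$, which play $b$ on $G_i$ and 1 elsewhere. Any kernel gives some cell probability at most $2\mu/K$, so the bias is at most $32\Delta^2\mu/K\le B$. Every $\pi_{i,b}$ has regret $2\Delta\mu$ and is therefore best in class under $D_0$. The observation applies directly.

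**Case 4.** Let $\epsilon=2\Delta\mu/\rho$. Let $\mathcal F$ consist of the $m$ models obtained from $f_0$ by raising one of the arms $2,\dots,m+1$ by $2\epsilon$ on $U$. Any kernel plays one of these arms on $U$ with probability at most $\rho/m$. So the bias is at most $4\epsilon^2\rho/m\le128c_0^2B$.

Let $\Pi$ contain the greedy policies of these models and all the $\pi_{i,b}$. Every policy in $\Pi$ has regret $\rho\epsilon=2\Delta\mu$, and the observation again applies directly. ∎

## C Classes That Couple Contexts

### C.1 Basic Technical Result

We need both sides of a classical Chebyshev extremal problem.

**Lemma 4.** *Let $k\ge1$, $\theta\in(0,1)$ and $\gamma=\operatorname{sech}^2(k\operatorname{artanh}\sqrt\theta)$.*

*(a) Some polynomial $Q$ of degree $k$ is nonnegative on $[-1,1]$, at most $\gamma$ on $[-1,-\theta]$, and at least $1$ on $[0,1]$.*

*(b) There are probability measures $\chi_0$ on $[-1,-\theta]$ and $\chi_1$ on $[-1,-\theta]\cup\{0\}$, with equal moments up to degree $k$, such that $\chi_1(\{0\})=\gamma$.*

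*Proof.* Let $q$ be the Chebyshev polynomial of degree $k$ composed with $y\mapsto(2y+1+\theta)/(1-\theta)$. This map sends $[-1,-\theta]$ onto $[-1,1]$. We have
$$q(0)=\cosh\big(2k\operatorname{artanh}\sqrt\theta\big)=2/\gamma-1,$$
and $q$ increases to the right of $-\theta$. So $Q=\gamma(1+q)/2$ proves (a).

Let $y_0,\dots,y_k$ be the points of $[-1,-\theta]$ where $|q|=1$. Lagrange interpolation gives weights $c_i$ with $P(0)=\sum_ic_iP(y_i)$ for every polynomial $P$ of degree at most $k$. Since $0$ lies to the right of all nodes, $c_i$ has the sign of $q(y_i)$. Taking $P=1$ and $P=q$ gives $\sum c_i=1$ and $\sum|c_i|=2/\gamma-1$. Hence $\sum c_i^+=1/\gamma$.

Let $\chi_0$ put mass $\gamma c_i^+$ on $y_i$. Let $\chi_1$ put mass $\gamma c_i^-$ on $y_i$ and mass $\gamma$ on $0$. These measures prove (b). ∎

### C.2 Proof of Theorem 3

**Construction.** Set
$$\mu=6\zeta,\qquad k=\lceil\log_2(10d)\rceil,\qquad\theta=\frac1{20k^2},\qquad\eta=\frac{4\Delta\mu}\theta .$$
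Give each $x_i'$ mass $\mu/d$ and each anchor mass $5\mu$. Split the remaining mass $h$ equally among the $x_i$. For $c$ small we have $h\ge1/2$ and $\eta\le\frac14\sqrt{d/T}\le\frac14$.

The proposal is $C_0(x_i)=\{\pi_0(x_i),b_i\}$, and $C_0(x)=\{\pi_0(x)\}$ elsewhere. Rewards are Bernoulli. The arm $\pi_0(x)$ has mean $1/2$, and arms outside $C_0$ have mean $1/2-\Delta$. At $x_i$, arm $b_i$ has mean $1/2+w_i$, where $w_i=\eta(y_i+\theta)$.

Draw the $y_i$ independently from $\chi_0$ (the null prior) or from $\chi_1$ (the alternative prior), as given by Lemma 4. Under the null prior every $w_i\le0$, so the proposal is $\Delta$-correct.

**Best policies under the alternative.** Let $I=\{i:y_i=0\}$. Since $\tanh(ku)\le k\tanh u$, we have $1-\gamma\le k^2\theta=1/20$. By Markov's inequality, $|I|\ge d/2$ with probability at least $0.9$.

No policy gains more than $4\Delta\mu$ over $\pi_0$ on the $x_i$, and departing from $\pi_0$ at an anchor costs $5\Delta\mu$. So every best policy agrees with $\pi_0$ on $Z$.

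Consider such a policy. If it plays $b_i$ at $x_i$, then by property 1 of Definition 2, link $i$ contributes $(hw_i-\Delta\mu)/d$ to its advantage over $\pi_0$. This is positive exactly when $i\in I$. Otherwise the link contributes at most $0$. By property 2, all positive contributions can be collected at once with no other loss. Every best policy therefore plays $b_i$ at $x_i$, and leaves $C_0$ at $x_i'$, for all $i\in I$.

When $|I|\ge d/2$, these $x_i'$ have mass at least $3\zeta$. By validity, the event
$$H=\big\{\mathbb P_x(C(x)\not\subseteq C_0(x))\ge2\zeta\big\}$$
has probability at least $0.85$ under the alternative prior.

**The priors are hard to distinguish.** Reveal the reward of $b_i$ in every round with context $x_i$. This can only increase the total variation distance. Condition on the contexts, and let $n_i$ count the visits to $x_i$. The revealed rewards are independent across $i$.

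Write the rewards at $x_i$ as signs $s_t$. Their density with respect to fair signs is $\mathbb E\prod_t(1+2w_is_t)$. Expand this product in the orthonormal basis of monomials in the $s_t$. The two priors give the same coefficients up to degree $k$, and $|w_i|\le\eta$. Total variation is at most half the $L^2$ distance, so the distance $\mathrm{TV}_i$ at $x_i$ satisfies
$$\mathbb E\,\mathrm{TV}_i^2\le\sum_{j>k}\mathbb E\binom{n_i}{j}(4\eta^2)^j\le\sum_{j>k}\Big(\frac{4\eta^2T}d\Big)^j\le4^{-k}.$$
The total distance is at most $d\,2^{-k}\le0.1$. So $H$ has probability at least $3/4$ under the null prior, and hence in some environment where the proposal is $\Delta$-correct. ∎

### C.3 Proof of Corollary 1

Lemma 1 with $N=K$ gives $T_\Pi(\zeta)=O(1/\zeta^2)$ for every finite class.

Suppose $\Pi$ is not a product. Take a minimal list $(z_1,a_1),\dots,(z_n,a_n)$ of available arms at distinct contexts that no single policy plays. Then $n\ge2$, and for each $i$ some policy plays every entry except the $i$th. Let $\pi_0$ be such a policy for $i=1$. Then $x_1=z_1$, $b_1=a_1$, $x_1'=z_2$ and $Z=\{z_3,\dots,z_n\}$ form one link. Theorem 3 gives $T_\Pi(\zeta)=\Omega(1/\zeta^2)$.

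Suppose $\Pi$ is a product with more than one policy. Let $S\le\log_2|\Pi|$ be the number of contexts with several available arms. Sample uniformly, and call such a context *resolved* once each arm has been drawn there $q=\lceil32\log(2SK/\delta)/\Delta^2\rceil$ times. At a resolved context, average the first $q$ rewards of each arm, and keep the available arms within $\Delta/2$ of the best available average. Elsewhere keep all available arms.

By Hoeffding's inequality, all averages are within $\Delta/8$ of their means with probability at least $1-\delta$. A best policy plays a best available arm almost everywhere, so the procedure is valid. If the proposal is $\Delta$-correct, every arm kept at a resolved context has gap below $\Delta$ and so lies in $C_0$. Once $T\ge8qKS/\zeta$, a Chernoff bound shows that each of the $S$ contexts with mass at least $\zeta/S$ is resolved, with probability at least $1-\delta$ in total. Hence $T_\Pi(\zeta)=O(1/\zeta)$. ∎

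## D The Class of All Policies

We prove Theorem 4. Note that $T=o(S)$.

### D.1 The Moment Problem

Define $\zeta_k(\epsilon)$ like $\zeta_k$, but allow each moment to differ by at most $\epsilon$. Probability measures on $[0,1]^K$ form a weakly compact set, and $\mathcal N$ and $\mathcal B$ are closed. So the maximum defining $\zeta_k$ is attained, and $\zeta_k(\epsilon)\downarrow\zeta_k$ as $\epsilon\downarrow0$.

Apply Lemma 4 with $\theta=\Delta$. The polynomial $\sum_{a\ge2}Q(v_a-v_1)$ dominates the indicator of $\mathcal B$ and is at most $(K-1)\gamma_k$ on $\mathcal N$. This gives the upper bound in (6). For the lower bound, take $v_1=1$ and $v_a=1+y_a$, with the $y_a$ drawn independently from $\chi_0$ for $\nu_0$ and from $\chi_1$ for $\nu_1$.

### D.2 Upper Bound

Fix $0<\epsilon<\min\{\zeta,\delta\}$. Let $\nu$ be the law of the vector $f^*(x,\cdot)$ for uniform $x$. Sample arms uniformly.

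Let $n$ be the number of contexts visited at least $k$ times. Then
$$\mathbb E\,n\ge S\binom TkS^{-k}(1-1/S)^T\to\infty .$$
The events that different contexts are visited at least $k$ times are negatively correlated, so $\mathrm{Var}(n)\le\mathbb E\,n$. Hence $n\to\infty$ in probability. By symmetry, given $n$, these contexts form a uniformly random subset of $[S]$.

Consider a monomial $v_{b_1}\cdots v_{b_j}$ with $j\le k$, and such a context $x$ with first visits $t_1,\dots,t_k$. Given the context sequence,
$$\prod_{i\le j}K\,r_{t_i}\,I(a_{t_i}=b_i)$$
is an unbiased estimate of the monomial at $f^*(x,\cdot)$. These estimates are bounded by $K^k$ and are independent across contexts. Their average estimates the corresponding moment of $\nu$ with mean squared error $O(K^{2k}/n)$. So all moments of degree at most $k$ are estimated within $\epsilon$ with probability $1-o(1)$, uniformly over environments.

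Check whether the estimates are within $\epsilon$ of the moments of some probability measure on $\mathcal N$. If they are not, return $[K]$ everywhere. If they are, then independently at each context return $\{1\}$ with probability
$$u=\min\{1,\ (\zeta-\epsilon)/\zeta_k(2\epsilon)\},$$
and return $[K]$ otherwise.

If the estimates are accurate and the check passes, then $\nu(\mathcal B)\le\zeta_k(2\epsilon)$. A best policy can be missed only where $f^*(x,\cdot)\in\mathcal B$ and the set is $\{1\}$. The fraction of such contexts has mean at most $\zeta-\epsilon$ and variance at most $1/S$. So coverage fails with probability $o(1)$.

Finally, with probability $\delta-\epsilon$, ignore the data and return $\{1\}$ everywhere. The resulting procedure is valid for large $S$. When the proposal is $\Delta$-correct, $\nu(\mathcal N)=1$, so the check passes with probability $1-o(1)$. Thus
$$\mathbb E\,\mathrm{ex}(C)\le(1-\delta+\epsilon)(1-u)+o(1).$$
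Letting $\epsilon\to0$ gives the upper bound.

### D.3 Lower Bound Argument

Take a pair $(\nu_0,\nu_1)$ attaining $\zeta_k$, and average it over permutations of arms $2,\dots,K$. For $b\in\{0,1\}$, let $P_b$ draw the vectors $f^*(x,\cdot)$ independently from $\nu_b$ and run the procedure with Bernoulli rewards. Under $P_0$ the proposal is $\Delta$-correct.

With probability at least $1-\binom T{k+1}S^{-k}=1-o(1)$, no context is visited more than $k$ times. On this event the likelihood of the data is a product over contexts of polynomials of degree at most $k$ in $f^*(x,\cdot)$, times a factor that does not depend on the environment. So $P_0$ and $P_1$ agree on this event, and the laws of $C$ are at total variation distance $o(1)$.

Under $P_1$, define a best policy as follows. If $f^*(x,\cdot)\in\mathcal B$, let $\pi^*(x)$ be a uniformly random best arm among $2,\dots,K$. Otherwise let $\pi^*(x)=1$. Given the data and $C$, the values of $\pi^*$ at unvisited contexts are independent, and each arm $a\ge2$ has probability $\zeta_k/(K-1)$. At most $T=o(S)$ contexts are visited. So for any $\epsilon>0$, Chebyshev's inequality gives, with probability $1-o(1)$,
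$$\mathbb P_x\big(\pi^*(x)\notin C(x)\big)\ge\zeta_k\big(1-\mathrm{ex}(C)\big)-\epsilon .$$
By validity, $\mathrm{ex}(C)\ge1-(\zeta+\epsilon)/\zeta_k$ with probability at least $1-\delta-o(1)$ under $P_1$. The same then holds under $P_0$. Taking expectations and letting $\epsilon\to0$ gives
$$\liminf\mathrm{Ex}(S,T)\ge(1-\delta)(1-\zeta/\zeta_k)_+ .\qquad∎$$
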